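# Constrained Max-Min Multi-Objective Reinforcement Learning with Finitely Many Bellman Sweeps: Sharp Step Sizes and the Limits of Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained max-min Multi-Objective Reinforcement Learning (MORL) can be solved by alternating soft value iteration with gradient updates of the scalarization weights. The existing analysis assumes an accurate inner loop and leaves an error floor. We determine what this scheme can achieve with a fixed number of Bellman sweeps per update. At the published step size, one sweep gives exact convergence, while six times that step can be unstable. We then prove matching lower and upper bounds on the local rate of all time-invariant linear update rules. For horizon $H$ and condition number $\kappa$, the best one-sweep rule with $p$ momentum terms needs $\Theta(H\kappa^{(p+1)/(2p+1)})$ sweeps to reduce the error by a constant factor. Thus every additional momentum term improves the exponent, although one term is optimal with exact gradients. Over all such rules and all inner-loop lengths, the optimal cost is $\Theta(H\sqrt\kappa\log\log\kappa)$.

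## 1. Introduction

Max-min MORL seeks a policy whose worst objective is as large as possible. Park et al. (2026) add constraints to this criterion and reduce the entropy-regularized problem to a convex program over weights. Their Algorithm 1 runs soft value iteration from the previous Q-function, evaluates the resulting softmax policy, and takes a projected gradient step. With a smoothness bound $\alpha$, a curvature bound $\lambda$ and step size $1/\alpha$, their Theorem 3.6 gives the rate $(1-\lambda/\alpha)^m$, plus a floor proportional to the inner-loop error.

There are three natural ways to improve this method: shorten the inner loop, lengthen the step, and add momentum. These changes interact, because a short inner loop makes the Q-function lag behind the weights.

The lag does more than delay the gradient. An action may cost an objective now and repay it later. When the weight of that objective rises, value iteration sees the cost first, so the policy initially moves in the wrong direction. In a direction of normalized curvature $\sigma^2$, this transient can have size of order $\sigma$. It acts as negative friction, which a momentum method must overcome at every scale of curvature.

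Our contributions are the following:

- We find the largest safe step size, up to an absolute constant, for every number of sweeps. Below it, convergence is global and has no error floor.
- We prove lower bounds for all time-invariant linear update rules, using MDPs with five states and two objectives.
- We construct rules whose local rates match these bounds.

Table 1 summarizes the resulting costs.

**Table 1.** Optimal number of sweeps per constant-factor reduction of the local error, for $\gamma\ge1/2$. Constants in the first three rows depend on the memory length of the rule.

| Update rule | One sweep per update | Best inner-loop length |
|---|---|---|
| No momentum (gradient, optimistic, PID) | $H\kappa$ | $H\kappa$ |
| One momentum term | $H\kappa^{2/3}$ | $H\sqrt\kappa\log\kappa$ |
| $p\ge1$ momentum terms | $H\kappa^{(p+1)/(2p+1)}$ | $H\sqrt\kappa\log\kappa$ |
| Unrestricted memory | $H\sqrt\kappa\log\kappa$ | $H\sqrt\kappa\log\log\kappa$ |

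## 2. Background

Consider a finite multi-objective MDP $\langle\mathcal S,\mathcal A,T,\mu_0,r,\gamma\rangle$ with $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The vector $r(s,a)\in\mathbb R^{L+K}$ lists $L$ constraint rewards and $K$ objective rewards, and $\|r(s,a)\|_2\le R$. Let $J(\pi)$ be the discounted vector return and $\rho^\pi$ the occupancy measure, of total mass $H$. The goal is to maximize the smallest objective return plus $\beta>0$ times the discounted entropy. The constraint returns must be at least $C\in\mathbb R^L$, and we assume strict feasibility.

For weights $x=(u,w)\in X=\mathbb R_+^L\times\Delta^K$, a *sweep* is one application of

$$[\mathcal T_xQ](s,a)=\langle x,r(s,a)\rangle+\gamma\sum_{s'}T(s'|s,a)\,\beta\log\sum_{a'}e^{Q(s',a')/\beta}.$$

Let $Q_x^*$ be its fixed point and $\pi_x^*=\operatorname{softmax}(Q_x^*/\beta)$. Park et al. (2026, Proposition 3.2 and Theorem 3.3) show that the optimal weights minimize the convex function

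$$\mathcal L(x)=\mathbb E_{s\sim\mu_0}\Big[\beta\log\sum_ae^{Q_x^*(s,a)/\beta}\Big]-\langle u,C\rangle,\qquad\nabla\mathcal L(x)=J(\pi_x^*)-(C,0).$$

With $n$ sweeps per update, their algorithm computes

$$Q^m=\mathcal T_{x^m}^nQ^{m-1},\qquad\pi^m=\operatorname{softmax}(Q^m/\beta),\qquad g^m=J(\pi^m)-(C,0).\tag{1}$$

It then applies the *gradient rule* $x^{m+1}=\mathcal P_X[x^m-\eta g^m]$, where $\mathcal P_X$ is Euclidean projection. Throughout, we write

$$\theta=\gamma^n,\qquad\ell=R^2H^2/\beta.$$

Taking $R^2=\sum_i(r^{(i)}_{\max})^2$, their smoothness constant is $\alpha=H\ell$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless another dependence is stated.

## 3. Weight Learning with Finitely Many Sweeps

### 3.1 Theoretical Foundation

For a policy $\pi$ and a scalar reward $f$, let $Q_f^\pi$ be the ordinary action-value function. Define

$$\langle U,V\rangle_\pi=\sum_s\rho^\pi(s)\operatorname{Cov}_{a\sim\pi(\cdot|s)}\big(U(s,a),V(s,a)\big),$$

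extended as a Hermitian form to complex functions, with seminorm $\|\cdot\|_\pi$. We start with a form of the standard total-variance bound (cf. Azar et al., 2013).

**Proposition 3.1.** *For every complex reward $f$, $\|Q_f^\pi\|_\pi\le H\|f\|_\infty$. If $\pi_f$ and $\pi_{f'}$ are soft-optimal for real rewards $f$ and $f'$, then*

$$\|J(\pi_f)-J(\pi_{f'})\|_2\le(\ell/R)\|f-f'\|_\infty.$$

*In particular, $\mathcal L$ is $\ell$-smooth.* (Proof: See Appendix A.)

A *linear rule of order $(p,q)$* combines (1) with

$$x^{m+1}=\mathcal P_X\Big[x^m+\sum_{j=1}^pa_j(x^{m+1-j}-x^{m-j})-\sum_{j=0}^qb_jg^{m-j}\Big],\tag{2}$$

where the real coefficients do not depend on $m$. Heavy ball has order $(1,0)$ and Nesterov's method has order $(1,1)$. Optimistic and PID updates have orders $(0,1)$ and $(0,2)$. Put

$$A(\zeta)=1-\sum_{j=1}^pa_j\zeta^j,\qquad B(\zeta)=\sum_{j=0}^qb_j\zeta^j.$$

Let $x^*$ minimize $\mathcal L$, and let $\mathcal V$ be the tangent space of the smallest face of $X$ containing $x^*$. We call an instance *$\kappa$-regular* if two conditions hold:

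- The vector $-\nabla\mathcal L(x^*)$ is in the relative interior of the normal cone at $x^*$ (strict complementarity).
- On $\mathcal V$, we have $\nabla^2\mathcal L(x^*)\succeq(\ell/\kappa)I$.

Equations (1) and (2) iterate a map on the Q-function and the stored weights and gradients. Its *time constant* $\tau$ is defined by writing the spectral radius of its Jacobian at the optimum as $e^{-1/\tau}$. We set $\tau=\infty$ if the optimum is not a linearly stable equilibrium. Near the optimum, reducing the error by a factor $e$ asymptotically costs $n\tau$ sweeps. Any bound of the form $\text{error}_m\le c\,e^{-m/\tau'}\text{error}_0$ on this state forces $\tau'\ge\tau$, as one sees by differentiating at the optimum.

**Proposition 3.2.** *Consider a $\kappa$-regular instance, and suppose that $B(1)>0$ or that $x^*$ is in the relative interior of $X$. For $0<|\zeta|<1/\theta$, let $\zeta^{-m}G(\zeta)v$ be the linear response of $g^m$, projected on $\mathcal V$, to the weight perturbation $\zeta^{-m}v$. Then $1/\zeta$ is an eigenvalue of the Jacobian if and only if*

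$$(1-\zeta)A(\zeta)v+\zeta B(\zeta)G(\zeta)v=0\tag{3}$$

*for some unit vector $v$ in the complexification of $\mathcal V$. For every unit vector $v$ in that space,*

$$v^*G(\zeta)v=\ell(\lambda+E),\qquad\lambda\in[1/\kappa,1],\qquad|E|\le\sqrt\lambda\,\frac{\theta|1-\zeta|}{1-\theta|\zeta|}.\tag{4}$$

(Proof: See Appendix A.)

The factor $\sqrt\lambda$ in (4) is attained by simple instances, which we call *forks*. A fork has $K=2$, $L=0$ and two actions $\pm$. The initial state is never revisited, and the two actions are identical at every other state. After the initial action $\pm$, the expected reward at time $k$ is $\pm f_kR(1,-1)/\sqrt2$, where $|f_k|\le1$. Define

$$F(\zeta)=\sum_jF_j\zeta^j=(1-\gamma)\sum_{k\ge0}\gamma^kf_k\,\zeta^{\lfloor k/n\rfloor}.$$

Use the coordinate $y=(w_1-w_2)/\sqrt2$. Unrolling (1) shows that the reward at time $k$ is weighted by $y^{m-\lfloor k/n\rfloor}$. Hence the gradient estimate in this coordinate is

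$$g^m=RHF(1)\tanh\Big(\frac{RH}{\beta}\sum_jF_jy^{m-j}\Big),\qquad\text{so}\qquad G(\zeta)=\ell F(1)F(\zeta).\tag{5}$$

The optimum is $y=0$, with curvature $\ell F(1)^2$ and max-min return $0$. The worst objective of $\pi^m$ has return $-|g^m|/\sqrt2$.

### 3.2 The Largest Safe Step Size

Define

$$\eta_n=\frac2\ell\cdot\frac{1-\theta}{1+\theta},\qquad e_m=\frac1R\|\mathcal T_{x^m}Q^m-Q^m\|_\infty.$$

**Theorem 3.3.** *Run the gradient rule from any initialization, with at least $n$ sweeps per update and $\eta=(1-\delta)\eta_n$ for some $\delta\in(0,1)$. Then*

$$\mathcal E_m=\mathcal L(x^m)-\mathcal L(x^*)+\frac{(1+\delta)\ell}{2\theta}e_m^2$$

*decreases to zero. If $\mathcal L$ is $\lambda$-strongly convex on $\{x\in X:\mathcal L(x)\le\mathcal L(x^*)+\mathcal E_0\}$, with $0<\lambda\le\ell$, then*

$$\mathcal E_m\le(1+\delta\eta\lambda/22)^{-m}\mathcal E_0.$$

(Proof: See Appendix B.)

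Since $\eta_1=2/((1+\gamma)\alpha)>1/\alpha$, the algorithm of Park et al. converges exactly under any inner stopping rule that performs at least one sweep. At step size $1/(2\alpha)$, one sweep also retains their rate, up to a constant in the exponent.

**Theorem 3.4.** *There is an absolute constant $c_0$ for which the gradient rule has the following properties.*

*(a) For every $\gamma,\beta,n$ and $\eta\ge c_0\eta_n$, the optimum of some fork is unstable. If also $\theta\ge1/2$ and $\eta\le(1-\theta)/(5RH)$, this fork has a periodic orbit whose max-min loss is $\gtrsim RH$ at least once per period.*

*(b) If $n=1$ and $\gamma$ is sufficiently close to $1$, the step size $6/\alpha$ is unstable on some fork.*

(Proof: See Appendix C.)

Thus $1/\alpha$ is within a factor of six of the one-sweep limit at long horizons, even though $\alpha$ overestimates the smoothness by a factor of $H$.

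### 3.3 Lower Bounds for Momentum

For $\sigma\in[\kappa^{-1/2},1/4]$ and $\xi\in[-1/4,1/4]$, define a five-state fork $\mathcal M_{\sigma,\xi}$. Besides the initial state, it has transient states $t_\pm$ and absorbing states $o_\pm$. Rewards are given in units of $R(1,-1)/\sqrt2$.

- The initial action $\pm$, and each action at $t_\pm$, pays $\pm(\sigma+\gamma\xi)$. The next state is $t_\pm$ with probability $\gamma$ and $o_\pm$ otherwise.
- Each action at $o_\pm$ pays $\pm(\sigma-\xi)$.

Here $f_k=\sigma-\xi+\xi(1+\gamma)\gamma^k$. Summing the two geometric series gives

$$F(\zeta)=\frac{1-\theta}{1-\theta\zeta}\,(\sigma+\xi\theta z),\qquad z=\frac{1-\zeta}{1-\theta^2\zeta}.\tag{6}$$

Since $F(1)=\sigma$, every such fork is $\kappa$-regular. The parameter $\xi$ only moves reward in time. It changes neither the return of any policy nor the function $\mathcal L$.

**Theorem 3.5.** *Let $\kappa$ exceed an absolute constant. Suppose a linear rule of order $(p,q)$ has time constant at most $\tau$ on every $\mathcal M_{\sigma,\xi}$. Its coefficients may depend on $\gamma,\beta,R,n$ and $\kappa$. Then*

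$$\tau\gtrsim\frac{\sqrt\kappa}{1-\theta}\,(1+\theta\log\kappa),\tag{7}$$

*with a constant independent of $p$ and $q$. Moreover, for some $c_{p,q}>0$ depending only on $p$ and $q$,*

$$\tau\ge c_{p,q}\,\frac{\sqrt\kappa}{1-\theta}\Big(1+\theta^{\frac{2p}{2p+1}}\kappa^{\frac1{4p+2}}\Big).\tag{8}$$

(Proof: See Appendix D.)

Tuning the rule to the instance does not avoid (8).

**Corollary 3.6.** *Fix $p,q,\gamma,\beta,n$ and $\kappa$ as above. There is a single constrained MDP, whose dual Hessian on $\mathcal V$ has condition number at most $\kappa$, on which every rule of order $(p,q)$ satisfies (8) with constant $c_{p,q}/2$.* (Proof: See Appendix D.4.)

### 3.4 Algorithm and Convergence Analysis

To match these bounds, we spread momentum over geometrically spaced time scales. For $p\ge1$, set

$$M=\max\Big\{1,\big((\theta p)^{4p}\kappa\big)^{\frac1{2p+1}}\Big\},\quad\varepsilon=\frac1{\sqrt{\kappa M}},\quad\Lambda=\Big(\frac\kappa M\Big)^{\frac1{2p}},\quad\nu_j=\frac{\Lambda^{1-j}}M.$$

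Put $M_1=M$ and $M_j=M/p$ for $2\le j\le p$. For a small absolute constant $c>0$, define

$$W(z)=M\varepsilon+\sum_{j=1}^pM_j\frac{\nu_jz}{z+\nu_j},\qquad\frac{A(\zeta)}{B(\zeta)}=\frac{\ell}{c(1-\theta)}\,W\Big(\frac{1/\zeta-1}{c(1-\theta)}\Big).\tag{9}$$

We take $A$ and $B$ coprime with $A(0)=1$. If $p=0$ or $M\ge\kappa$, we use $W\equiv1$ and $\varepsilon=1/\kappa$ instead, which is the gradient rule.

On the optimal face, (9) can be run with $p$ moving averages $v_j$ of past displacements.

**Algorithm 1: Multiscale momentum (one update)**

1. Compute $g^m$ by (1).
2. Set $x^{m+1}=\mathcal P_X\Big[x^m+\dfrac{\sum_jM_j\nu_jv_j-c(1-\theta)g^m/\ell}{M\varepsilon+\sum_jM_j\nu_j}\Big]$.
3. For each $j$, set $v_j\leftarrow v_j+c(1-\theta)\nu_j\,(x^{m+1}-x^m-v_j)$.

**Theorem 3.7.** *Rule (9) has order at most $(p,p)$. On every $\kappa$-regular instance, with any number of objectives and constraints, it satisfies*

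$$\tau\lesssim\frac{\sqrt\kappa}{1-\theta}\Big(1+(\theta p)^{\frac{2p}{2p+1}}\kappa^{\frac1{4p+2}}\Big),$$

*where $0^0=1$.* (Proof: See Appendix E.)

For fixed $p$ this matches (8), and for $p=\lceil\log\kappa\rceil$ it matches (7).

Table 1 now follows. For $\gamma\ge1/2$, we have $n/(1-\theta)\asymp n+H$ and $e^{-2n/H}\le\theta\le e^{-n/H}$. With unrestricted memory, the optimal cost in sweeps is therefore

$$n\tau\asymp(n+H)\sqrt\kappa\,(1+\gamma^n\log\kappa).$$

The choice $n=\lceil H\log\log\kappa\rceil$ makes the last factor bounded. Any $n\le\frac14H\log\log\kappa$ leaves that factor at least $\sqrt{\log\kappa}$. Hence the minimum is $\Theta(H\sqrt\kappa\log\log\kappa)$. For fixed $p\ge1$, the same comparison applied to (8) gives $\Theta(H\sqrt\kappa\log\kappa)$.

## 4. Related Work

**Max-min and constrained RL.** Weight learning with entropy regularization for max-min MORL is due to Park et al. (2024), and scheme (1) is from Park et al. (2026). Ying et al. (2022) accelerate the regularized dual of a constrained MDP with an inner loop of natural policy gradient. Ding et al. (2023), Byeon et al. (2025) and Lu et al. (2026) give last-iterate guarantees for related dual and primal-dual methods. Stooke et al. (2020) introduce PID multiplier updates, and Baelde (2026) studies instability caused by a time-varying environment. Our lower bounds concern a fixed environment and a whole class of update rules.

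**Linear rules with exact gradients.** Arjevani et al. (2016) and Lessard et al. (2016) analyze optimization methods as time-invariant systems. Ugrinovskii et al. (2023) prove the asymptotic optimality of heavy ball on quadratics through the gain-margin problem of Tannenbaum (1980). The square-root map in Appendix D.1 comes from that approach and yields the factor $\sqrt\kappa$. Combining several momentum scales was proposed by Lucas et al. (2019). To our knowledge, the exponents $(p+1)/(2p+1)$, the logarithm in (7), and the matching rules are new.

**Inexact and delayed gradients.** Schmidt et al. (2011) and Devolder et al. (2014) quantify the sensitivity of acceleration to gradient errors. Arjevani et al. (2020) treat a fixed delay. Ji et al. (2022) and Bonazzoli et al. (2022) study truncated inner loops in bilevel optimization and in linear inverse problems. Warm-started acceleration commonly pays a factor $\log\kappa$ in its inner loop, as in Lin et al. (2015). For scheme (1)–(2), our results show that this factor is necessary with bounded memory, and that unrestricted memory reduces it to exactly order $\log\log\kappa$.

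## 5. Conclusion

We have determined the safe step sizes and the optimal local rates of linear weight learning with finitely many soft Bellman sweeps. Plain gradient updates need no more than one sweep. Accelerated updates must pay for the lag of value iteration with extra sweeps or extra memory, and Theorems 3.5 and 3.7 give the trade-off. Appendix F states the limits of these results.

## Appendix A. Proofs of Smoothness and Linearization

**Proof of Proposition 3.1.** Write $Q=Q_f^\pi$ and $V(s)=\mathbb E_{a\sim\pi}Q(s,a)$. Since $Q=(1-\gamma)(Hf)+\gamma TV$, Jensen's inequality gives

$$|Q|^2\le H|f|^2+\gamma T|V|^2.$$

Sum against $\rho^\pi(s,a)$ and use the flow equation:

$$\sum_{s,a}\rho^\pi(s,a)|Q(s,a)|^2\le H^2\|f\|_\infty^2+\sum_s\big(\rho^\pi(s)-\mu_0(s)\big)|V(s)|^2.$$

Subtracting $\sum_s\rho^\pi(s)|V(s)|^2$ proves the first claim.

Abbreviate $Q^\pi_{\langle v,r\rangle}$ to $Q_v^\pi$. For $\pi=\operatorname{softmax}(Q/\beta)$, the policy gradient theorem gives

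$$\langle v,dJ\rangle=\beta^{-1}\langle Q_v^\pi,dQ\rangle_\pi.\tag{10}$$

Differentiating the soft Bellman equation with respect to its reward $f$ gives $dQ=Q^\pi_{df}$. For unit $v$, Cauchy–Schwarz then bounds (10) by $RH^2\|df\|_\infty/\beta$. Integrate along the segment from $f$ to $f'$. ∎

**Proof of Proposition 3.2.** Under either hypothesis, the projection in (2) agrees locally with projection onto $x^*+\mathcal V$. Let $\pi=\pi^*_{x^*}$, and let $P$ be its state-action transition matrix. The linearization of (1) is

$$dQ^m=\theta P^n\,dQ^{m-1}+(I-\theta P^n)Q^\pi_{dx^m}.$$

An eigenvector with eigenvalue $1/\zeta$ is a solution proportional to $\zeta^{-m}$. For $|\zeta|<1/\theta$, its weight component $v$ determines its Q-component:

$$dQ=Q_v^\pi-(1-\zeta)\theta P^n(I-\zeta\theta P^n)^{-1}Q_v^\pi.\tag{11}$$

The stored quantities are then determined as well. So a nonzero solution has $v\ne0$, and the remaining equation is (3).

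The matrices in (11) commute with $(I-\gamma P)^{-1}$. The second term is therefore the action-value function of a reward bounded by $R\theta|1-\zeta|/(1-\theta|\zeta|)$. Insert (11) into (10). The first term contributes

$$\beta^{-1}\|Q_v^\pi\|_\pi^2=v^*\nabla^2\mathcal L(x^*)v=:\ell\lambda,$$

with $\lambda\in[1/\kappa,1]$. Cauchy–Schwarz and Proposition 3.1 bound the second term as in (4). ∎

## Appendix B. Proof of Global Convergence

Let $d_m=\|x^{m+1}-x^m\|_2$. Changing the weights increases the Bellman residual by at most $Rd_m$, and each sweep contracts it by $\gamma$. Hence

$$e_{m+1}\le\theta(e_m+d_m),\qquad e_{m+1}^2\le\theta e_m^2+\frac{\theta^2}{1-\theta}d_m^2.\tag{12}$$

The function $Q^m$ is the exact soft fixed point for the reward $\langle x^m,r\rangle-(\mathcal T_{x^m}Q^m-Q^m)$. Proposition 3.1 therefore gives $\|g^m-\nabla\mathcal L(x^m)\|_2\le\ell e_m$. By smoothness and the projection inequality,

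$$\mathcal L(x^{m+1})\le\mathcal L(x^m)-\Big(\frac1\eta-\frac\ell2\Big)d_m^2+\ell e_md_m.$$

Combine this with (12) and the relations

$$e_md_m\le\frac{1-\theta}{2\theta}e_m^2+\frac{\theta}{2(1-\theta)}d_m^2,\qquad\frac\ell2+\frac{\ell\theta}{1-\theta}=\frac{1-\delta}\eta.$$

The result is

$$\mathcal E_m-\mathcal E_{m+1}\ge\frac\delta2S_m,\qquad S_m=\frac{d_m^2}\eta+\frac{\ell(1-\theta)}\theta e_m^2.\tag{13}$$

In particular, $d_m\to0$ and $e_m\to0$.

The projection inequality also gives

$$\langle\nabla\mathcal L(x^{m+1}),x^{m+1}-x^*\rangle\le\Gamma_m\|x^{m+1}-x^*\|_2,\qquad\Gamma_m=(\ell+1/\eta)d_m+\ell e_m.$$

For a strictly feasible $\bar\pi$, we have $\mathcal L(x)\ge\langle x,J(\bar\pi)-(C,0)\rangle$, so sublevel sets are bounded. Since $\Gamma_m\to0$, convexity yields $\mathcal E_m\to0$.

For the rate, $\eta\ell\le\min\{2,(1-\theta)/\theta\}$ implies $\eta\Gamma_m^2\le18S_m$. Strong convexity then gives

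$$\mathcal L(x^{m+1})-\mathcal L(x^*)\le\frac{\Gamma_m^2}{2\lambda}\le\frac{9S_m}{\eta\lambda}.$$

By (12), the residual term of $\mathcal E_{m+1}$ is at most $S_m/(1-\theta)\le2S_m/(\eta\lambda)$. Thus $\mathcal E_{m+1}\le11S_m/(\eta\lambda)$, and (13) completes the proof. ∎

## Appendix C. Proof of Instability

By (3) and (5), the gradient rule is unstable on a fork whenever

$$\chi(\zeta)=1-\zeta+\eta\ell\,\zeta F(1)F(\zeta)$$

has a zero in the open unit disc. Any real polynomial $F$ with $|F_j|\le(1-\theta)\theta^j$ is realized by two deterministic chains, with $f_k$ constant on blocks of $n$ steps.

**Part (a).** If $\theta<1/2$, take $F\equiv1/2$. This fork is unstable when $\eta\ell>8$, and $\eta_n\ell\ge2/3$.

Now let $\theta\ge1/2$. Choose an even $N\ge4$ with $1\le N(1-\theta)\le3$. Put $\omega=2\pi/N$, $a=4^{-7}$ and $c_0=9/a^2$, so that $\eta\ell a^2N\ge9$. Define

$$b=\frac2N\sum_{m=0}^{N-1}\tanh(\cos\omega m)\cos\omega m\in[3/4,1],\qquad\hat F=\frac{1-e^{i\omega}}{\eta\ell ab}.$$

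Then $|\hat F|\le a$. Set

$$F_j=\frac1N\big(a+2\operatorname{Re}(\hat Fe^{i\omega j})\big)\quad\text{for }N\le j<2N,$$

and $F_j=0$ otherwise. These coefficients are admissible, because $|F_j|\le3a(1-\theta)$ and $\theta^{2N}\ge4^{-6}$. Also $F(1)=a$.

Using $\sum_{j=N}^{2N-1}je^{i\omega j}=N/(e^{i\omega}-1)$, we find

$$\frac{\chi'(1)}{\chi(1)}=\frac{3N+1}2-\frac{1+2/b}{\eta\ell a^2}>N.$$

The left side is $\sum_i(1-\zeta_i)^{-1}$, summed over at most $2N$ zeros. A zero with $|\zeta_i|\ge1$ contributes real part at most $1/2$. So some zero lies inside the disc.

For the periodic orbit, let $g^m=RHa\tanh(\cos\omega m)$. This sequence has mean zero because $N$ is even. Let $y^m$ be the mean-zero periodic solution of $y^{m+1}=y^m-\eta g^m$. Its first Fourier coefficient is

$$\hat y=\frac2N\sum_{m=0}^{N-1}y^me^{-i\omega m}=\frac{\eta RHab}{1-e^{i\omega}}.$$

Consequently,

$$\sum_jF_jy^{m-j}=\operatorname{Re}(\hat F\hat ye^{i\omega m})=\frac\beta{RH}\cos\omega m,$$

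so (5) holds exactly. Since $|y^m|\le\eta RHN\le3/5<1/\sqrt2$, the weights stay inside the simplex. Whenever $N$ divides $m$, the max-min loss is $RHa\tanh(1)/\sqrt2$.

**Part (b).** Take $f_k=0$ for $k<\lceil H/2\rceil$ and $f_k=1$ afterwards. Here $\eta\ell=6/H$. As $H\to\infty$,

$$H\chi(e^{-z/H})\longrightarrow z+\frac6e\cdot\frac{e^{-z/2}}{1+z}$$

locally uniformly on $\operatorname{Re}z>0$. Along $z=i\omega$ with $\omega>0$, the function $(6/e)e^{-z/2}/(z(1+z))$ has strictly decreasing modulus and argument. At $\omega=1.32$, its modulus exceeds $1$ and its argument is below $-\pi$. By the Nyquist criterion, the limit has a zero with positive real part. Hurwitz's theorem transfers this zero to all large $H$. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 Reduction to a Function with Positive Real Part

Assume $\tau<\infty$. Then $B(1)\ne0$, since otherwise $\zeta=1$ solves (3). Use the variable $z$ from (6), so that $\zeta=(1-z)/(1-\theta^2z)$. Define the real rational function

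$$h(z)=\frac{(1-\zeta)(1-\theta\zeta)A(\zeta)}{\ell(1-\theta)\,\zeta B(\zeta)}.$$

It satisfies $h(0)=0$ and $h(1)=\infty$. In this appendix, put

$$\varepsilon=\min\Big\{\frac18,\frac1{2(1-\theta)\tau}\Big\},\qquad\psi=\frac1{\varepsilon\sqrt\kappa}.$$

Let $D$ be the open disc whose diameter is the real interval $(-\varepsilon,\,2/(1+\theta^2))$. On $D$ we have

$$|\zeta|<1+2\varepsilon(1-\theta)\le\min\{e^{1/\tau},1/\theta\}.$$

Equations (3), (5) and (6) therefore imply

$$h(z)+\sigma^2+\sigma\xi\theta z\ne0\qquad\text{for }z\in D,\ \ \sigma\in[\kappa^{-1/2},\tfrac14],\ \ |\xi|\le\tfrac14.\tag{14}$$

Set $\lambda_-=4/\kappa$ and $\lambda_+=1/64$. Taking $\xi=0$ shows that $h$ omits the interval $[-4\lambda_+,-\lambda_-/4]$ on $D$. Hence

$$\varphi=\sqrt{\frac{h+\lambda_-}{h+\lambda_+}}$$

is holomorphic on $D$, has positive real part, and is positive on the real axis. Let $\operatorname{clip}$ denote truncation to $[\lambda_-,\lambda_+]$. The omitted interval gives

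$$\varphi(t)^2\asymp\operatorname{clip}|h(t)|\qquad\text{for real }t\in D.\tag{15}$$

Harnack's inequality in $D$ gives

$$\frac{t+\varepsilon}{t'+\varepsilon}\lesssim\frac{\varphi(t')}{\varphi(t)}\lesssim\frac{t'+\varepsilon}{t+\varepsilon}\qquad\text{for }0\le t\le t'\le\tfrac12.\tag{16}$$

We claim that

$$\varphi(0)\asymp\kappa^{-1/2},\qquad\varphi(1/2)\asymp1.\tag{17}$$

The first relation follows from $h(0)=0$. For the second there are two cases.

- If $\theta\le1/2$, then $D$ extends to $8/5$ and $\varphi(1)=1$. Apply Harnack's inequality between $1/2$ and $1$.
- If $\theta>1/2$, the values $\sigma^2+\sigma\xi\theta/2$ form an interval. The choices $(\sigma,\xi)=(1/32,-1/4)$ and $(1/4,0)$ show that it contains $[-2^{-10},1/16]$. So $|h(1/2)|>2^{-10}$ by (14), and (15) applies.

Together, (16) and (17) give $\psi\gtrsim1$. For large $\kappa$ this forces $\varepsilon<1/8$, and therefore

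$$\tau=\frac{\psi\sqrt\kappa}{2(1-\theta)}.\tag{18}$$

It remains to improve the lower bound on $\psi$. The parameter $\xi$ keeps $h$ a definite distance from the omitted interval.

**Lemma D.1.** *If $z\in D$, $\omega=\operatorname{Im}z>0$, $|\operatorname{Re}z|\le\omega$ and $\sigma\in[\sqrt{\lambda_-},\sqrt{\lambda_+}]$, then*

$$|h(z)+\sigma^2|\ge\tfrac18\,\sigma\min\{\sigma,\theta\omega\}.$$

*Proof.* Suppose not, and write $-h(z)=\sigma^2+v_1+v_2z$ with $v_1,v_2$ real. Imaginary parts give $|v_2|\le\sigma\theta/8$. Real parts give $|v_1|\le2|h(z)+\sigma^2|\le\sigma^2/4$. Then $\sigma'=\sqrt{\sigma^2+v_1}$ lies in $[\sigma/2,2\sigma]\subset[\kappa^{-1/2},1/4]$, and $\xi=v_2/(\sigma'\theta)$ satisfies $|\xi|\le1/4$. The pair $(\sigma',\xi)$ violates (14). ∎

### D.2 Unrestricted Memory

For $\omega\in[\varepsilon,1/4]$, let $z_\omega$ be the point with imaginary part $\omega$ on the left half of the circle with diameter $[-\varepsilon/2,1]$. This circle lies in $D$, and $|\operatorname{Re}z_\omega|\le\omega$. Write $\varphi(z_\omega)=a+ib$. We first show that

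$$a\gtrsim\min\{\theta\omega,|\varphi(z_\omega)|\}.\tag{19}$$

This is immediate if $a>|b|$. Otherwise $|1-\varphi^2|\ge1$. Put

$$\sigma^2=\frac{\lambda_+b^2+\lambda_-}{1+b^2}\in[\lambda_-,\lambda_+].$$

Since $h=-\lambda_++(\lambda_+-\lambda_-)/(1-\varphi^2)$, we obtain

$$|h+\sigma^2|=\frac{(\lambda_+-\lambda_-)|\varphi^2+b^2|}{|1-\varphi^2|(1+b^2)}\le\frac{3\lambda_+a|b|}{1+b^2}\le a\sigma.$$

Lemma D.1 gives $a\ge\min\{\sigma,\theta\omega\}/8$. Since $\sigma\gtrsim\min\{|b|,1\}$, (19) follows.

In either case of the minimum in (19),

$$\frac{\operatorname{Re}\varphi(z_\omega)}{\omega^2}+\operatorname{Re}\frac1{\varphi(z_\omega)}\gtrsim\frac\theta\omega.\tag{20}$$

Indeed, if $a\gtrsim\theta\omega$, the first term suffices. If $a\gtrsim|\varphi|$, use $|\varphi|/\omega^2+1/|\varphi|\ge2/\omega$.

Both $\operatorname{Re}\varphi$ and $\operatorname{Re}(1/\varphi)$ are positive harmonic functions. The Poisson kernel of the circle at $z_\omega$ is $\gtrsim\varepsilon/\omega^2$ for the base point $0$, and $\gtrsim1$ for the base point $1/2$. Integrating (20) over $[\varepsilon,1/4]$ and using (17) gives

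$$\theta\log\frac1{4\varepsilon}\lesssim\frac{\varphi(0)}\varepsilon+\frac1{\varphi(1/2)}\lesssim\psi.$$

Since $\varepsilon\lesssim\kappa^{-1/2}$, we conclude that $\psi\gtrsim1+\theta\log\kappa$. With (18), this proves (7). ∎

### D.3 Bounded Memory

Constants in this subsection may depend on $p$ and $q$. The function $h$ has bounded degree. It has at most $p+1$ zeros in $|z|<1$, counted with multiplicity, because $\zeta=1/\theta$ and $\zeta=\infty$ correspond to $z=-1/\theta$ and $z=1/\theta^2$.

Factor $h(z)=h_0\prod_i(z-z_i)/\prod_j(z-z_j')$ in lowest terms, and define

$$\Psi(t)=\operatorname{clip}\left(|h_0|\frac{\prod_i\max\{t,|z_i|\}}{\prod_j\max\{t,|z_j'|\}}\right).$$

For each $t\in[\varepsilon,1/2]$, there is $t'\le t$ with $t'\asymp t$ that differs by a factor of at least two from all these moduli. At $t'$, the expression inside the clip is $\asymp|h(t')|$. By (15) and (16), it follows that $\Psi(t)\asymp\varphi(t)^2$. Thus

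$$\Psi(\varepsilon)\asymp\frac1\kappa,\qquad\Psi(1/2)\asymp1,\qquad\frac{\Psi(t')}{\Psi(t)}\lesssim\Big(\frac{t'}t\Big)^2\quad(\varepsilon\le t\le t'\le\tfrac12).\tag{21}$$

Cut $[\varepsilon,1/2]$ at the moduli of the zeros and poles, and wherever clipping starts or stops. This gives a bounded number of pieces $[t_-,t_+]$. On each piece, $\Psi(t)$ is proportional to $t^d$ for an integer $d$. By (21), pieces with $d\ge3$ have $t_+/t_-\lesssim1$.

*There are at most $p$ pieces with $d=2$.* On such a piece, the number of zeros of modulus at most $t_-$ exceeds the corresponding number of poles by two. The zero count therefore lies in $\{2,\dots,p+1\}$. Two pieces with the same zero count have the same pole count, so they lie between the same consecutive moduli. The unclipped part of that gap is a single interval, so the pieces coincide.

*Each piece with $d=2$ has $t_+/t_-\lesssim(\psi/\theta)^2$.* Put $\omega=\sqrt{t_-t_+}$ and $\delta=\sqrt{t_-/t_+}$. Since $\psi/\theta\gtrsim1$, we may assume that $\delta$ is small. For $|z|\asymp\omega$, the factorization gives

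$$h(z)=h_1z^2(1+O(\delta)),\qquad\sigma^2:=|h_1|\omega^2=\Psi(\omega)\in[\lambda_-,\lambda_+].$$

Here $h_1$ is real, because nonreal zeros and poles come in conjugate pairs. If $h_1<0$, then $h(\omega)$ lies in the omitted interval, which is impossible. So $h_1>0$.

Take $z=i\omega+2\omega^2$, which lies in $D$. Since $\omega\le\delta$, we have $h(z)=-\sigma^2(1+O(\delta))$. Lemma D.1 then gives $\delta\gtrsim\min\{1,\theta\omega/\sigma\}$. By (21), $\sigma/\omega\lesssim\psi$. Hence $\delta\gtrsim\theta/\psi$, as claimed.

All remaining pieces have $d\le1$. Multiplying over the pieces gives

$$\kappa\asymp\frac{\Psi(1/2)}{\Psi(\varepsilon)}=\prod\Big(\frac{t_+}{t_-}\Big)^d\lesssim\frac1\varepsilon\Big(\frac\psi\theta\Big)^{2p}=\frac{\sqrt\kappa\,\psi^{2p+1}}{\theta^{2p}}.$$

Thus $\psi^{2p+1}\gtrsim\theta^{2p}\sqrt\kappa$. Together with $\psi\gtrsim1$ and (18), this proves (8). ∎

### D.4 A Single Hard Instance

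Let $\tau_0$ be half the right side of (8). Let $\mathcal R_{\sigma,\xi}$ be the set of coefficient vectors of order $(p,q)$ with time constant at most $\tau_0$ on $\mathcal M_{\sigma,\xi}$. These sets are closed, by continuity of the spectral radius. Their intersection is empty by Theorem 3.5.

For a rule in $\mathcal R_{\sigma,0}$, the polynomial

$$(1-\zeta)(1-\theta\zeta)A(\zeta)+\ell(1-\theta)\sigma^2\zeta B(\zeta)$$

has constant term $1$, bounded degree and no zero in the unit disc. Its coefficients are therefore bounded. Using two values of $\sigma$ bounds $B$, and then $A$. So the intersection of two of the sets is compact, and finitely many sets $\mathcal R_{\sigma_i,\xi_i}$, $1\le i\le N$, already have empty intersection.

Take the disjoint union of these forks and start in a uniformly random one. Use one objective and $N$ constraints with threshold zero. In fork $i$, assign the first reward coordinate to constraint $i$ and the second to the objective. Choosing $+$ in every fork is strictly feasible.

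The optimal multipliers are $u_i=1$, and the Hessian is diagonal with entries $\ell\sigma_i^2/(2N)$. Its condition number is at most $\kappa$. In the coordinates $y_i=(u_i-1)/\sqrt2$, the local iteration separates into those of the forks, with $B$ replaced by $B/(2N)$. For every rule, one of them has time constant greater than $\tau_0$. ∎

## Appendix E. Proof of the Matching Upper Bound

The polynomials in (9) have degree at most $p$. The polynomial $B$ is a positive multiple of a product of factors $1-(1-c(1-\theta)\nu_j)\zeta$, so $B(1)>0$.

We show that no eigenvalue $1/\zeta$ has modulus at least $1-c^2(1-\theta)\varepsilon$. This gives $\tau\le1/(c^2(1-\theta)\varepsilon)$, which implies the theorem. Constants hidden below do not depend on $c$.

Suppose such an eigenvalue exists. For small $c$, we have $|\zeta|\le2$ and $1-\theta|\zeta|\ge(1-\theta)/2$. Put $z=(1/\zeta-1)/(c(1-\theta))$ and $t=|z|$. The assumption on the modulus gives

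$$\operatorname{Re}z\ge-c(\varepsilon+t^2).\tag{22}$$

In (3) we have $B(\zeta)\ne0$, since $A$ and $B$ are coprime and $B(1)\neq0$. Dividing by $\ell\zeta B(\zeta)$ and using (4) yields $zW(z)+\lambda+E=0$ with $|E|\le4c\theta\sqrt\lambda\,t$. In particular $z\ne0$, and

$$|W(z)+\lambda/z|\le4c\theta\sqrt\lambda,\qquad\lambda\in[1/\kappa,1].\tag{23}$$

If $W\equiv1$, then (23) gives $|z+\lambda|\le\lambda/2$. This contradicts (22) for small $c$, because $\varepsilon=1/\kappa\le\lambda$.

Otherwise $1\le M<\kappa$, and the parameters satisfy

$$\varepsilon=\nu_{p+1}\le\nu_j\le\nu_1=1/M,\qquad\sum_jM_j\le2M,\qquad M\ge\theta^2p^2\Lambda.$$

We distinguish three ranges of $t$.

**Case 1: $t\ge10$.** Each $z/(z+\nu_j)$ is within $1/9$ of $1$, and $M_1\nu_1=1$. Hence $\operatorname{Re}W\ge8/9$, while $|\lambda/z|\le1/10$. This contradicts (23).

**Case 2: $t\le\varepsilon/10$.** Here $|W|\le2M\varepsilon\le2\sqrt{\lambda M}$, while $\lambda/t\ge10\sqrt{\lambda M}$. This also contradicts (23).

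**Case 3: $\varepsilon/10<t<10$.** Define

$$\Phi=M\varepsilon+\sum_{j=1}^pM_j\nu_j\frac{t^2}{t^2+\nu_j^2}.$$

By (22), $\operatorname{Re}z\ge-20ct$. So $|z+\nu_j|^2$ is within a factor of two of $t^2+\nu_j^2$, and

$$\operatorname{Re}\frac z{z+\nu_j}=\frac{t^2+\nu_j\operatorname{Re}z}{|z+\nu_j|^2}\ge\frac{t^2}{4(t^2+\nu_j^2)}-\frac{2c\varepsilon}{\nu_j}.$$

Summing gives $\operatorname{Re}W\ge\Phi/4$.

We also have $|W|\lesssim Mt$. Then (23) gives $\lambda/t\lesssim Mt+\sqrt\lambda$, and hence

$$\lambda\lesssim Mt^2.\tag{24}$$

The term $j=1$ shows that $\Phi\ge\frac12\min\{M^2t^2,1\}\gtrsim\lambda$. By (22) and (24),

$$-\operatorname{Re}(\lambda/z)\le c\,(\lambda\varepsilon/t^2+\lambda)\lesssim c\,\Phi.$$

For small $c$, it follows that $\operatorname{Re}(W+\lambda/z)\ge\Phi/8$.

It remains to show that $\Phi\gtrsim\theta\sqrt\lambda$. If $t\ge\nu_1$, then $\Phi\ge1/2$. If $t\le\varepsilon$, then $\Phi\ge Mt\gtrsim\sqrt\lambda$ by (24). Otherwise $\nu_{j+1}\le t\le\nu_j$ for some $1\le j\le p$. Keep terms $j$ and $j+1$ of $\Phi$, using $M\varepsilon$ as term $p+1$:

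$$\Phi\ge\frac M{2p}\Big(\frac{t^2}{\nu_j}+\nu_{j+1}\Big)\ge\frac{Mt}{p\sqrt\Lambda}\ge\theta\sqrt M\,t\gtrsim\theta\sqrt\lambda.$$

This contradicts (23) once the absolute constant $c$ is small enough. ∎

## Appendix F. Limitations and Future Work

Theorem 3.3 is global, but Theorem 3.7 is local: it uses the curvature at the optimum and gives no bound on the basin of attraction. Whether the accelerated rates hold globally remains open. The periodic orbit in Theorem 3.4 is exact, but we do not prove that it is attracting.

The lower bounds apply to fixed linear rules with the warm start in (1). They do not cover time-varying coefficients, nonlinear optimizers, extrapolation of the Q-function, or policy iteration as the inner solver. Finally, we count soft Bellman sweeps and take policy evaluation to be exact, as in the analysis of Park et al. (2026). Sampling and function approximation would introduce further errors.
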